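\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Fe}{\tilde F_\epsilon}

\title{A Short Convergence Proof for Ternary Sparse Zeroth-Order Fine-tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TerMeZO fine-tunes ternary language models from loss evaluations alone, updating the full-precision parameters and a sparse set of latent weights. Its convergence theorem, due to Sifaou, Katti, Rajendran, and Simeone, bounds the average squared gradient of a Gaussian-smoothed loss. The existing proof establishes descent in both blocks of variables at once, which requires a Hessian bound, two mixed-derivative bounds, and control of a cross term. We give a short, self-contained proof that needs none of these. A single Lipschitz estimate bounds both the latent gradient and the change in loss caused by a latent step, leaving an ordinary descent argument in the full-precision parameters. The assumptions, step sizes, and leading term are unchanged, and each term of the error floor is improved. The proof also covers two quantization events that the original argument neglects.
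\end{abstract}

\section{Introduction}

BitNet models store most of their weights in $\{-1,0,1\}$, which makes inference inexpensive~\citep{ma}. Training them is more costly, since each ternary weight is obtained by quantizing a real \emph{latent weight}. Sifaou et al.~\citep{termezo} reduce this cost with TerMeZO, a zeroth-order (ZO) method that trains only the latent weights near a quantization threshold, together with the parameters that are never quantized.

The quantized loss is discontinuous, so their guarantee \citep[Theorem~1]{termezo} concerns its Gaussian smoothing. It states that the average squared gradient decays as $1/T$ down to an error floor. The proof expands the smoothed loss to second order in both blocks, and much of its length goes into the terms that involve the latent step.

In this work, we show that descent in the latent weights need not be proved. The smoothed loss is Lipschitz along the active coordinates. Combined with the theorem's alignment assumption, this places the latent gradient within the error floor at \emph{every} iterate. The same Lipschitz bound shows that the floor also absorbs the effect of a latent step, whether that step goes downhill or uphill.

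Our contributions are the following:
\begin{itemize}
\item We prove the TerMeZO theorem at full strength, using only first derivatives in the latent weights and only the first moment of their gradient estimator.
\item We sharpen the explicit bound, removing its term that is quadratic in the number of active weights.
\item We eliminate the two small-perturbation approximations of the original proof, so that the result holds for every perturbation scale $\epsilon>0$.
\end{itemize}

\section{Background and Related Work}

The proof combines tools from three areas, which we credit in turn.

\medskip\noindent\textbf{Zeroth-Order Optimization.}
Two-point random perturbation estimators go back at least to Spall~\citep{spall}, and MeZO applies them to language models~\citep{mezo}. The Gaussian gradient identity and the second-moment calculation used below are standard; see Nesterov and Spokoiny~\citep{ns} and, for stochastic nonconvex problems, Ghadimi and Lan~\citep{gl}. The recent sparse ZO analyses in~\citep{curvzo,wanda} assume smooth losses.

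\medskip\noindent\textbf{Biased Gradients and Drifting Objectives.}
Our full-precision step follows the descent argument for biased gradients of Ajalloeian and Stich~\citep{as}. We then regard the latent update as a drift of the objective seen by the full-precision parameters. Paying for such a drift in a telescoping sum is a known device. Roy et al.~\citep{roy} use it for nonconvex ZO descent, with the variation budget of Besbes et al.~\citep{besbes}. What we add is that, for TerMeZO, one quantity controls both the drift and the latent gradient, and that this quantity fits within the stated error floor.

\medskip\noindent\textbf{Fine-Tuning Quantized Models.}
The closest work, and the only earlier proof of the theorem that we know, is \citep[Appendix~F]{termezo}. We retain its estimates of the smoothing bias and of the second moment in the full-precision block, and we reprove both. Like that proof, we subtract a baseline in the Gaussian gradient identity. Our baseline sets the active ternary weights to zero, which avoids introducing a partially smoothed objective.

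The original proof neglects direct jumps between $-1$ and $1$. It also assumes that a weight never changes under both of two opposite perturbations. With Gaussian perturbations, neither event can be excluded at any $\epsilon>0$, and our estimates include both. Table~\ref{tab:comparison} compares the two arguments.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. The quantities $k_t$ and $q_t$ are defined in Section~\ref{sec:convergence}.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \textbf{Sifaou et al.~\citep{termezo}} & \textbf{This work}\\
\midrule
Bounds on latent derivatives & Hessian and two mixed bounds & one gradient bound\\
Auxiliary objective & partial smoothing & none\\
Latent estimator & second moment & first moment\\
Cross term between blocks & three Young inequalities & does not arise\\
Neglected events & two & none\\
Latent factor in the floor & $k_t^2q_t+\sqrt3\,k_t\sqrt{q_t}$ & $\sqrt{8/\pi}\,k_t\sqrt{q_t}$\\
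\bottomrule
\end{tabular}
\end{table}

\section{TerMeZO}

This section recalls the iteration for which the theorem is formulated in \citep[Appendix~F]{termezo}.

\medskip\noindent\textbf{Ternary Quantization.}
Let $w\in\R^d$ be the latent weights and $\theta\in\R^p$, with $p\ge1$, the full-precision parameters. The quantizer $Q:\R^d\to\{-1,0,1\}^d$ acts entrywise with given thresholds $\tau_i>0$. Thus $Q(w)_i=\operatorname{sign}(w_i)$ if $|w_i|>\tau_i$, and $Q(w)_i=0$ otherwise. We write $f(v,\theta;\B)$ for the loss of weights $v$ on a minibatch $\B$, and $F(v,\theta)=\E_\B f(v,\theta;\B)$ for the population loss.

\medskip\noindent\textbf{Updates.}
The method starts from $(w_0,\theta_0)$ and a nonempty active set $S_0\subseteq\{1,\dots,d\}$. It drops a coordinate once that coordinate moves too far from the thresholds. We use only that $S_t\subseteq S_0$ and that $S_t$ is determined by the history before iteration $t$.

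Iteration $t$ draws a minibatch $\B_t$ and vectors $z_t\sim\mathcal N(0,I_d)$ and $\xi_t\sim\mathcal N(0,I_p)$, independently of each other and of the history. Let $\bar z_t$ agree with $z_t$ on $S_t$ and vanish elsewhere. The updates are
\begin{align}
w_{t+1}&=w_t-\eta\,\hat g_{w,t}, &
\hat g_{w,t}&=\frac{f(Q(w_t+\epsilon\bar z_t),\theta_t;\B_t)-f(Q(w_t-\epsilon\bar z_t),\theta_t;\B_t)}{2\epsilon}\,\bar z_t,
\label{eq:w}\\
\theta_{t+1}&=\theta_t-\mu\,\hat g_{\theta,t}, &
\hat g_{\theta,t}&=\frac{f(Q(w_t),\theta_t+\epsilon\xi_t;\B_t)-f(Q(w_t),\theta_t-\epsilon\xi_t;\B_t)}{2\epsilon}\,\xi_t.
\label{eq:theta}
\end{align}
Expectation conditional on the history before iteration $t$ is denoted by $\E_t$.

\section{Convergence Analysis}
\label{sec:convergence}

We now state the guarantee. Stationarity is measured for the smoothed loss
\[
\Fe(w,\theta)=\E_z\,F(Q(w+\epsilon z),\theta),\qquad z\sim\mathcal N(0,I_d),
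\]
whose initial gap is $\Delta_0=\Fe(w_0,\theta_0)-\inf\Fe$.

The hypotheses are those of~\citep{termezo}, and Appendix~\ref{app:assumptions} gives them in full. They require \emph{1)} a bounded loss; \emph{2)} Lipschitz continuity in the weights and a Lipschitz $\theta$-gradient, with constant $L$; \emph{3)} alignment of the masked estimator with the latent gradient, with constant $c\in(0,1]$; and \emph{4)} minibatch variance at most $\sigma_B^2$.

Let $k_t=|S_t|$. The sensitivity of the quantizer at iteration $t$ is described by
\[
q_t=\frac1{k_t}\sum_{i\in S_t}\mathbb P_z\bigl[Q(w_t+\epsilon z)_i\ne Q(w_t)_i\bigr],
\qquad
N_t=\E_z\|Q(w_t+\epsilon z)-Q(w_t)\|^2,
\]
with $q_t=0$ if $k_t=0$. These quantities depend on the random trajectory, and their expected time averages enter through
\[
\overline N=\frac1T\sum_{t=0}^{T-1}\E N_t,\qquad
\overline s=\frac1T\sum_{t=0}^{T-1}\E\bigl[k_t\sqrt{q_t}\bigr],\qquad
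\overline{\sigma_w^2}=\frac1T\sum_{t=0}^{T-1}\E\bigl[k_t^2q_t+\sqrt3\,k_t\sqrt{q_t}\bigr].
\]

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:bounded}--\ref{ass:variance} are satisfied, and set
\[
L_w=\frac{\sqrt{2k_0}\,L}{\epsilon^2},\qquad
L_{\max}=\max\{L_w,\,8c^2L(p+2)\},\qquad
\eta=\frac{c}{2L_w},\qquad \mu=\frac{c^2}{L_{\max}}.
\]
For every $\epsilon>0$ and $T\ge1$, the iterates \eqref{eq:w}--\eqref{eq:theta} obey
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Fe(w_t,\theta_t)\|^2
\le\frac{2L_{\max}\Delta_0}{c^2T}
+L^2\epsilon^2(p+2)^2+2L^2\overline N+\frac{\sigma_B^2}{4}
+\sqrt{\frac8\pi}\,\frac{LL_{\max}}{c}\,\overline s.
\label{eq:main}
\end{equation}
In particular, with an implied constant depending only on $L$ and $c$,
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\Fe(w_t,\theta_t)\|^2
\le\frac{2L_{\max}\Delta_0}{c^2T}
+\mathcal O\Bigl(\epsilon^2p^2+\overline N+\sigma_B^2+L_{\max}\overline{\sigma_w^2}\Bigr).
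\label{eq:original}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Three remarks relate the result to the earlier analysis.
\begin{itemize}
\item Inequality \eqref{eq:original} is \citep[Theorem~1]{termezo}. The explicit floor obtained at the end of the proof there is
\[
L^2\epsilon^2(p+6)^2+16L^2\overline N+\frac34\sigma_B^2
+LL_{\max}\overline{\sigma_w^2}\Bigl(\frac1{8\sqrt{2k_0}}+\frac1c\Bigr).
\]
Since $8/\pi<3$, each floor term in \eqref{eq:main} is at most its counterpart in this expression. The contribution of $k_t^2q_t$ disappears.
\item We use the definition of $q_t$ that accompanies the original theorem. The appendix of~\citep{termezo} uses the mean squared change of an active weight instead. That quantity is at least $q_t$, so our bound covers both readings.
\item The proof needs only $|\eta|\le c/(2L_w)$. It therefore applies even with frozen latent weights, provided that Assumption~\ref{ass:align} holds along the resulting trajectory. The bound by itself thus does not certify progress due to the latent updates.
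\end{itemize}

\section{Conclusion}

\noindent\textbf{Summary.}
The TerMeZO theorem follows from a Lipschitz bound in the latent weights and a descent inequality in the full-precision parameters. This route removes all second-order analysis of the latent block and gives a smaller error floor.

\medskip\noindent\textbf{Limitations.}
As in the original analysis, the quantizer is a fixed entrywise map and each block has its own finite difference. The pseudo-code in~\citep{termezo} recomputes the thresholds and shares one finite difference between the blocks. Neither proof treats that implementation.

\medskip\noindent\textbf{Perspectives.}
Explaining the empirical benefit of the latent updates calls for a guarantee that distinguishes them from leaving the latent weights frozen. The last remark above shows that such a result must go beyond the present bound.

\begin{thebibliography}{99}
\bibitem{as} A.~Ajalloeian and S.~U.~Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
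\bibitem{besbes} O.~Besbes, Y.~Gur, and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63(5):1227--1244, 2015.
\bibitem{gl} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.
\bibitem{ma} S.~Ma et al. The era of 1-bit LLMs: All large language models are in 1.58 bits. arXiv:2402.17764, 2024.
\bibitem{mezo} S.~Malladi et al. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.
\bibitem{ns} Yu.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17(2):527--566, 2017.
\bibitem{roy} A.~Roy, K.~Balasubramanian, S.~Ghadimi, and P.~Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616, 2019.
\bibitem{termezo} H.~Sifaou, P.~Katti, B.~Rajendran, and O.~Simeone. TerMeZO: Ternary sparse zeroth-order optimization for fine-tuning BitNet models at the edge. arXiv:2609.33548, 2026.
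\bibitem{spall} J.~C.~Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37(3):332--341, 1992.
\bibitem{curvzo} S.~Wang, Z.~Chen, and M.~Tang. CurvZO: Adaptive curvature-guided sparse zeroth-order optimization for efficient LLM fine-tuning. arXiv:2603.21725, 2026.
\bibitem{wanda} Z.~Wen et al. Wanda-guided sparse perturbations for efficient zeroth-order optimization. arXiv:2611.16317, 2026.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Assumptions}
\label{app:assumptions}

\begin{assumption}[Bounded loss]
\label{ass:bounded}
The function $(w,\theta)\mapsto F(Q(w),\theta)$ is bounded.
\end{assumption}

\begin{assumption}[Lipschitz conditions]
\label{ass:lip}
There is $L>0$ such that, for all $v,v',\theta,\theta'$,
\begin{align*}
|F(v,\theta)-F(v',\theta)|&\le L\|v-v'\|,\\
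\|\nabla_\theta F(v,\theta)-\nabla_\theta F(v',\theta')\|&\le L\bigl(\|v-v'\|+\|\theta-\theta'\|\bigr).
\end{align*}
Both bounds also hold for $f(\cdot,\cdot\,;\B)$, with a constant $L(\B)$ satisfying $\E[L(\B)^2]\le L^2$.
\end{assumption}

\begin{assumption}[Mask alignment]
\label{ass:align}
There is $c\in(0,1]$ such that, at every iteration,
\[
\langle\nabla_w\Fe(w_t,\theta_t),\,\E_t\hat g_{w,t}\rangle\ge c\,\|\nabla_w\Fe(w_t,\theta_t)\|^2.
\]
\end{assumption}

\begin{assumption}[Minibatch variance]
\label{ass:variance}
For every ternary $v$ and every $\theta$,
\[
\E_\B\|\nabla_\theta f(v,\theta;\B)-\nabla_\theta F(v,\theta)\|^2\le\sigma_B^2.
\]
\end{assumption}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Preliminaries.}
The smoothed loss is the finite mixture
\[
\Fe(w,\theta)=\sum_{v\in\{-1,0,1\}^d}\mathbb P_z[Q(w+\epsilon z)=v]\;F(v,\theta).
\]
Its coefficients are Gaussian measures of shifted boxes, and so are smooth in $w$. Hence $\Fe$ is bounded and continuously differentiable, and $\nabla_\theta\Fe$ is $L$-Lipschitz in $\theta$. Differentiating the Gaussian density in $w$, and the summands in $\theta$, gives
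\begin{equation}
\nabla_w\Fe(w,\theta)=\frac1\epsilon\,\E_z\bigl[F(Q(w+\epsilon z),\theta)\,z\bigr],
\qquad
\nabla_\theta\Fe(w,\theta)=\E_z\nabla_\theta F(Q(w+\epsilon z),\theta).
\label{eq:gradients}
\end{equation}

\begin{lemma}[Latent weights]
\label{lem:latent}
Let $\Lambda=\sqrt{2k_0/\pi}\,L/\epsilon$. For all $w,\theta,t$ and all $u$ supported on $S_0$,
\[
\textup{(a)}\quad|\langle\nabla_w\Fe(w,\theta),u\rangle|\le\Lambda\|u\|,
\qquad\qquad
\textup{(b)}\quad\E_t\|\hat g_{w,t}\|\le\frac{\sqrt2\,L}{\epsilon}\,k_t\sqrt{q_t}.
\]
\end{lemma}

\begin{proof}
(a) Let $v=Q(w+\epsilon z)$, and obtain $v'$ from $v$ by setting the entries in $S_0$ to zero. Then $\|v-v'\|\le\sqrt{k_0}$. The vector $v'$ depends only on the coordinates of $z$ outside $S_0$, so it is independent of $\langle z,u\rangle\sim\mathcal N(0,\|u\|^2)$. By \eqref{eq:gradients},
\[
|\langle\nabla_w\Fe(w,\theta),u\rangle|
=\frac1\epsilon\Bigl|\E_z\bigl[(F(v,\theta)-F(v',\theta))\langle z,u\rangle\bigr]\Bigr|
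\le\frac{L\sqrt{k_0}}{\epsilon}\,\E_z|\langle z,u\rangle|=\Lambda\|u\|.
\]

(b) Let $\delta=Q(w_t+\epsilon\bar z_t)-Q(w_t-\epsilon\bar z_t)$. We have $\delta_i^2\le4$, and $\delta_i=0$ unless $i\in S_t$ and at least one of the two perturbations changes $Q(w_t)_i$. The two perturbations have the same law, so a union bound gives $\E_t\|\delta\|^2\le8k_tq_t$. By independence, $\E_t[L(\B_t)^2\|\bar z_t\|^2]\le L^2k_t$. Cauchy--Schwarz now yields
\[
\E_t\|\hat g_{w,t}\|\le\frac1{2\epsilon}\,\E_t\bigl[\|\delta\|\,L(\B_t)\|\bar z_t\|\bigr]
\le\frac1{2\epsilon}\sqrt{8k_tq_t}\cdot L\sqrt{k_t}.\qedhere
\]
\end{proof}

\begin{lemma}[Full-precision parameters]
\label{lem:fp}
Let $C_t=L^2\epsilon^2(p+2)^2+2L^2N_t+\sigma_B^2/4$. If $0<\mu\le1/(8L(p+2))$, then
\[
\|\nabla_\theta\Fe(w_t,\theta_t)\|^2\le\frac2\mu\,\E_t\bigl[\Fe(w_t,\theta_t)-\Fe(w_t,\theta_{t+1})\bigr]+C_t.
\]
\end{lemma}

\begin{proof}
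Write $g=\hat g_{\theta,t}$, $\bar g=\E_tg$, and $\xi=\xi_t$. Denote the smoothed, population, and minibatch gradients by
\[
a=\nabla_\theta\Fe(w_t,\theta_t),\qquad
h=\nabla_\theta F(Q(w_t),\theta_t),\qquad
b=\nabla_\theta f(Q(w_t),\theta_t;\B_t).
\]
The vector $b$ has conditional mean $h$ and is independent of $\xi$, and $\E_t\|b\|^2\le\|h\|^2+\sigma_B^2$. By \eqref{eq:gradients}, Assumption~\ref{ass:lip}, and Jensen's inequality, $\|a-h\|^2\le L^2N_t$.

Taylor's formula in \eqref{eq:theta} gives
\[
g=\bigl(\langle b,\xi\rangle+r\bigr)\xi,\qquad |r|\le\tfrac12L(\B_t)\,\epsilon\|\xi\|^2.
\]
Put $R=L\epsilon(p+2)/2$. The Gaussian moments $\E\|\xi\|^4=p(p+2)$ and $\E\|\xi\|^6=p(p+2)(p+4)\le(p+2)^3$ show that
\[
\E_tr^2\le R^2,\qquad \E_t\bigl[r^2\|\xi\|^2\bigr]\le(p+2)R^2.
\]
For every unit vector $e$, Cauchy--Schwarz gives $\langle\bar g-h,e\rangle=\E_t[r\langle\xi,e\rangle]\le R$. Thus $\|\bar g-h\|\le R$. Using also $\E[\|\xi\|^2\xi\xi^\top]=(p+2)I_p$, we obtain
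\begin{align*}
\|\bar g-a\|^2&\le2R^2+2L^2N_t,\\
\E_t\|g\|^2&\le2(p+2)\bigl(\|h\|^2+\sigma_B^2+R^2\bigr)
\le2(p+2)\bigl(2\|\bar g\|^2+\sigma_B^2+3R^2\bigr).
\end{align*}
Since $\Fe(w_t,\cdot)$ is $L$-smooth and $2(p+2)L\mu\le1/4$,
\begin{align*}
\frac2\mu\,\E_t\bigl[\Fe(w_t,\theta_{t+1})-\Fe(w_t,\theta_t)\bigr]
&\le-2\langle a,\bar g\rangle+L\mu\,\E_t\|g\|^2\\
&=-\|a\|^2-\|\bar g\|^2+\|\bar g-a\|^2+L\mu\,\E_t\|g\|^2\\
&\le-\|a\|^2-\tfrac12\|\bar g\|^2+\tfrac{11}4R^2+2L^2N_t+\tfrac14\sigma_B^2\\
&\le-\|a\|^2+C_t.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $D_t=\Lambda\,\E_t\|\hat g_{w,t}\|$. The estimator $\hat g_{w,t}$ is supported on $S_0$, and we apply Lemma~\ref{lem:latent}(a) to it twice. First, together with Assumption~\ref{ass:align}, it gives
\begin{equation}
c\,\|\nabla_w\Fe(w_t,\theta_t)\|^2\le\E_t\langle\nabla_w\Fe(w_t,\theta_t),\hat g_{w,t}\rangle\le D_t.
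\label{eq:latentgrad}
\end{equation}
Second, the bound is uniform in $(w,\theta)$. For each realization of the step, we may therefore integrate it along the segment from $w_t$ to $w_{t+1}$, with $\theta=\theta_{t+1}$. Taking expectations gives
\begin{equation}
\E_t\bigl[\Fe(w_{t+1},\theta_{t+1})-\Fe(w_t,\theta_{t+1})\bigr]\le|\eta|\,D_t.
\label{eq:drift}
\end{equation}
The step size $\mu=c^2/L_{\max}$ satisfies the condition of Lemma~\ref{lem:fp}. Combining that lemma with \eqref{eq:latentgrad} and \eqref{eq:drift},
\begin{equation}
\|\nabla\Fe(w_t,\theta_t)\|^2
\le\frac2\mu\,\E_t\bigl[\Fe(w_t,\theta_t)-\Fe(w_{t+1},\theta_{t+1})\bigr]
+C_t+\Bigl(\frac1c+\frac{2|\eta|}{\mu}\Bigr)D_t.
\label{eq:onestep}
\end{equation}
The choice of step sizes and Lemma~\ref{lem:latent}(b) give, respectively,
\[
\frac1c+\frac{2|\eta|}{\mu}\le\frac1c+\frac{L_{\max}}{cL_w}\le\frac{2L_{\max}}{cL_w},
\qquad
D_t\le\sqrt{\frac2\pi}\,LL_w\,k_t\sqrt{q_t}.
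\]
So the last term of \eqref{eq:onestep} is at most $\sqrt{8/\pi}\,(LL_{\max}/c)\,k_t\sqrt{q_t}$. Take expectations in \eqref{eq:onestep} and average over $t=0,\dots,T-1$. The first term telescopes to at most $2\Delta_0/(\mu T)=2L_{\max}\Delta_0/(c^2T)$, which proves \eqref{eq:main}.

Finally, $(p+2)^2\le9p^2$ and $\sqrt{8/\pi}\,\overline s\le\sqrt3\,\overline s\le\overline{\sigma_w^2}$, so \eqref{eq:original} follows.
\end{proof}

\end{document}
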